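# Scalable Fair Influence Maximization: A Corrected Guarantee with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a network of $n_G$ nodes divided into communities, fair influence maximization seeks $k$ seeds that maximize a weighted sum of the $\alpha$-th powers of the influenced fractions. The main theorem of Rui, Wang, Zhao, Sun and Chen states that their algorithm FIMM is a $(1-1/e-\varepsilon)$-approximation for every value $Q\ge2$ of its Taylor parameter. That statement is false as printed, so we prove a corrected one. For the same algorithm, parameter ranges and success probability, the guarantee holds up to an additive loss of $3n_G/Q^\alpha$. It holds with no additive loss once $Q$ exceeds an explicit threshold. When the Taylor series is cut after $Q$ terms, the order of both the loss and the threshold is best possible. The proof uses one elementary comparison of products and one Chernoff bound. It needs a number of samples linear rather than quadratic in $Q$, and no assumption on community utilities.

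## 1 Introduction

Influence maximization (IM) asks for $k$ seed nodes from which a random diffusion reaches as many nodes as possible in expectation [1]. A solution may neglect entire communities. Welfare fairness [2] counters this by raising the influenced fraction of each community to a power $\alpha\in(0,1)$ before summing.

Rui *et al.* [3] brought reverse influence sampling (RIS) to this objective. Their algorithm FIMM expands the fractional power in a Taylor series, estimates each term from reverse reachable (RR) sets, and runs greedy selection on the estimate. Their analysis carries the series through two long tail calculations.

However, the series need not enter any probabilistic argument. For every outcome of the sampling, the estimator is close to the $\alpha$-th power of the fraction of covered RR sets, and this fraction is a binomial proportion. The comparison also exposes an error term that is missing from Theorem 1 of [3]. The term cannot be dropped, so that theorem cannot be proved as printed.

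This paper makes three contributions:

- We give a short proof of a corrected guarantee for all $\varepsilon$, $\ell$, $\alpha$ and $Q$ (Theorem 1). It uses no lemma of [3]. The only non-elementary result it quotes is the classical greedy bound.
- We recover the ratio $1-1/e-\varepsilon$ on every instance through an explicit choice of $Q$ (Corollary 1). For fixed $\varepsilon,\ell,\alpha$ and a fixed number of communities, $O(n_G\log n_G)$ RR sets suffice.
- We show that a correction is necessary. A star refutes the printed theorem whether or not the series is truncated. A graph with one edge shows that our additive term has the right order under truncation.

**Related Work** Kempe *et al.* [1] proved that influence spread is submodular, which makes the greedy bound of Nemhauser *et al.* [4] applicable. RIS is due to Borgs *et al.* [5] and was refined by Tang *et al.* [6, 7]. We follow their outline: a Chernoff bound, a union bound over seed sets, and the greedy bound. Our sample size is fixed in advance, so the stopping-time issue found by Chen [8] does not arise.

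The welfare objective is due to Rahmattalabi *et al.* [2]. The closest work is [3], from which we take the algorithm and the estimator; the latter builds on Glasser [9]. Our statements about [3] refer to its arXiv text, and we have not examined the proofs in the journal version [10]. Transferring estimates of group utilities to a welfare function by Hölder continuity is a known idea, used for power means by Cousins [11, 12]. What we add is the deterministic comparison that makes this idea apply to FIMM, together with the counterexamples.

## 2 Model and Problem Definition

**Information Diffusion Model** Let $G=(V,E,p)$ be a directed graph with $n_G$ nodes. We use the live-edge form of the independent cascade model. Each edge $e$ is live independently with probability $p(e)$, and a seed set $S$ activates the nodes reachable from it along live edges.

**Approximation Solution** A set function $H$ is *monotone* if the gains $H(S\cup\{v\})-H(S)$ are nonnegative. It is *submodular* if these gains do not increase as $S\subseteq V\setminus\{v\}$ grows. The *greedy algorithm* starts from $\varnothing$ and adds a node of largest gain $k$ times. Throughout, $\rho=1-1/e$.

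**Fact 1** ([4]). *If $H$ is nonnegative, monotone and submodular, the greedy output $S$ satisfies $H(S)\ge\rho H(S')$ for all $|S'|\le k$.*

**Fair Influence Maximization** The nodes are partitioned into $C$ communities $V_c$ of sizes $n_c$. The *utility* $u_c(S)$ is the expected fraction of $V_c$ activated by $S$.

**Definition 1.** For $0<\alpha<1$ and $1\le k<n_G$, fair influence maximization is the problem of maximizing the *fair influence*
$$F_\alpha(S)=\sum_c n_c\,u_c(S)^\alpha$$
over $|S|\le k$. We write $S^*$ for a maximizer and $OPT=F_\alpha(S^*)$. By monotonicity we may take $|S^*|=k$.

## 3 Method

We first bound the Taylor remainder and compare the estimator with the Taylor polynomial. We then apply the greedy bound. Randomness of the sample matters only in Section 3.4. Table 1 collects the notation.

*Table 1: Main symbols.*

| Symbol | Meaning |
|---|---|
| $\theta=Cm$ | total number of RR sets, $m$ per community |
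| $\hat u_c(S)$ | fraction of the RR sets of community $c$ covered by $S$ |
| $Q$ | Taylor parameter, a positive integer |
| $T$ | number of terms that the algorithm evaluates, $Q\le T\le m$ |
| $\varepsilon,\ \ell$ | accuracy and confidence parameters |
| $L$ | $\ln\big(2C\binom{n_G}{k}n_G^\ell\big)$, which exceeds $1$ |

### 3.1 Truncated Fair Influence

Put $t_j=\prod_{i=1}^j(1-\alpha/i)$, with $t_0=1$, and
$$a_j=t_{j-1}-t_j=\frac{\alpha}{j}\,t_{j-1}=(-1)^{j-1}\binom{\alpha}{j}>0 .$$
These are the coefficients written $\alpha\,\eta(j,\alpha)$ in [3]. With $z_+=\max(z,0)$, define
$$f_Q(x)=1-\sum_{j=1}^Q a_j(1-x)_+^j\qquad(x\ge0).$$
This function is nondecreasing and concave, and $f_Q(0)=t_Q>0$.

**Lemma 1.** *For $0\le x\le1$ and $Q\ge1$, we have $x^\alpha\le f_Q(x)\le x^\alpha+Q^{-\alpha}$.*

*Proof.* For $0<x\le1$, the binomial series gives $f_Q(x)-x^\alpha=\sum_{j>Q}a_j(1-x)^j$. This is nonnegative and at most
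$$\sum_{j>Q}a_j\le t_Q\le\exp\Big(-\alpha\sum_{i=1}^Q\frac1i\Big)\le Q^{-\alpha}.$$
The case $x=0$ follows by continuity. ∎

### 3.2 Fair Influence with RR sets

**RR set** An RR set of community $c$ is obtained by drawing a uniform root in $V_c$ and an independent live-edge graph, and collecting the nodes that can reach the root. A seed set *covers* the RR set if the two intersect. For a fixed $S$, this happens with probability $u_c(S)$.

Draw $m$ independent RR sets for each community. Let $X_c(S)$ be the number of those of community $c$ that $S$ covers, and let $\hat u_c(S)=X_c(S)/m$. The estimator of [3, Eq. (4)] is
$$\hat F(S)=\sum_c n_c\,g_c(S),\qquad g_c(S)=1-\sum_{j=1}^T a_j\,h_{c,j}(S),\qquad h_{c,j}(S)=\frac{\binom{m-X_c(S)}{j}}{\binom mj}. \tag{1}$$
The main text of [3] keeps all available terms ($T=m$), whereas its appendix keeps the first $Q$ terms ($T=Q$). We allow any $Q\le T\le m$, which covers both readings.

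**Lemma 2.** *If $0<\gamma<1$ and $Q\le\gamma m$, then for every sample, every $S$ and every $c$,*
$$f_T(\hat u_c(S))\le g_c(S)\le\frac{f_Q(\hat u_c(S))}{1-\gamma}.$$

*Proof.* Write $X=X_c(S)$ and $x=X/m$. Then
$$h_{c,j}(S)=\prod_{i=0}^{j-1}\Big(1-\frac{X}{m-i}\Big)_+ .$$
Every factor is at most $1-x$, which gives the lower bound on $g_c(S)$.

For $j\le Q$ we have $m-i\ge(1-\gamma)m$, so every factor is at least $(1-\frac{x}{1-\gamma})_+$. Dropping the terms with $j>Q$ from (1) gives $g_c(S)\le f_Q(\frac{x}{1-\gamma})$. This is at most $f_Q(x)/(1-\gamma)$, because $f_Q$ is concave and $f_Q(0)\ge0$. ∎

### 3.3 FIMM

FIMM draws the RR sets and runs the greedy algorithm on $\hat F$. The counters and lazy updates in [3] serve only to speed up this selection.

**Lemma 3.** *For every sample, the output $S$ of FIMM satisfies $\hat F(S)\ge\rho\,\hat F(S')$ for all $|S'|\le k$.*

*Proof.* For any seed set $A$, the number $1-h_{c,j}(A)$ is the average, over all choices of $j$ of the $m$ RR sets of community $c$, of the indicator that $A$ meets their union. Each indicator is monotone and submodular in $A$. By (1), $\hat F$ is the constant $n_Gt_T>0$ plus a nonnegative combination of these indicators. Hence Fact 1 applies. ∎

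### 3.4 Number of RR sets

We use the Chernoff bound in the following standard form.

**Lemma 4.** *Let $0<\gamma<1$. With probability at least $1-n_G^{-\ell}$, all communities $c$ and all sets $S$ of size $k$ satisfy*
$$|\hat u_c(S)-u_c(S)|\le\gamma\,u_c(S)+\frac{L}{\gamma m}.$$

*Proof.* Fix $c$, $S$ and $\lambda\in\{\gamma,-\gamma\}$. The count $X=X_c(S)$ is binomial with parameters $m$ and $u=u_c(S)$, so
$$\mathbb E\,e^{\lambda(X-mu)}\le e^{mu(e^\lambda-1-\lambda)}\le e^{\gamma^2mu}.$$
By Markov's inequality, $\lambda(X-mu)>\gamma^2mu+L$ has probability at most $e^{-L}$. Take a union bound over the $2C\binom{n_G}{k}$ choices of $(\lambda,c,S)$. ∎

**Theorem 1.** *Let $\varepsilon>0$, $\ell>0$, $0<\alpha<1$ and $Q\ge1$, and suppose $\theta\ge 6CQL/\varepsilon$. With probability at least $1-n_G^{-\ell}$, the output $S$ of FIMM satisfies*
$$F_\alpha(S)\ge\Big(1-\frac1e-\frac\varepsilon2\Big)OPT-\frac{3n_G}{Q^\alpha}. \tag{2}$$
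*In particular, with this probability $F_\alpha(S)\ge(1-1/e-\varepsilon)\,OPT$ whenever*
$$Q^\alpha\ge\frac{6n_G}{\varepsilon\,OPT}. \tag{3}$$

*Proof.* We may assume $\varepsilon<2$, since otherwise (2) is trivial. Put $\gamma=\varepsilon/6$. Then $m\ge QL/\gamma$, so $Q\le\gamma m$ and $L/(\gamma m)\le1/Q$.

Suppose the event of Lemma 4 holds. For every community and every set of size $k$,
$$(1-\gamma)u_c\le\hat u_c+1/Q,\qquad \hat u_c\le(1+\gamma)u_c+1/Q .$$
Raise both inequalities to the power $\alpha$. Use $(x+y)^\alpha\le x^\alpha+y^\alpha$, together with $(1-\gamma)^\alpha\ge1-\gamma$ and $(1+\gamma)^\alpha\le1+\gamma$. By Lemmas 1 and 2,
$$g_c\ge\hat u_c^\alpha\ge(1-\gamma)u_c^\alpha-Q^{-\alpha},\qquad (1-\gamma)g_c\le\hat u_c^\alpha+Q^{-\alpha}\le(1+\gamma)u_c^\alpha+2Q^{-\alpha}.$$
Sum with weights $n_c$, using the first bound at $S^*$ and the second at the output $S$. Lemma 3 joins the two:
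$$(1+\gamma)F_\alpha(S)+\frac{2n_G}{Q^\alpha}\ \ge\ (1-\gamma)\hat F(S)\ \ge\ \rho(1-\gamma)\hat F(S^*)\ \ge\ \rho(1-\gamma)^2\,OPT-\frac{n_G}{Q^\alpha}.$$
Since $\gamma F_\alpha(S)\le\gamma\,OPT$ and $\rho(1-\gamma)^2\ge\rho-2\gamma$, this gives (2). Under (3), the additive term in (2) is at most $\frac\varepsilon2\,OPT$. ∎

**Comparison with the original statement** Theorem 1 of [3] asserts the ratio $1-1/e-\varepsilon$, with probability at least $1-n_G^{-\ell}$, for every $Q\ge2$ and $\theta\ge C\max(\theta_1,\theta_2)$, where
$$\theta_1=\frac{12Q^2\ln(2Cn_G^\ell)}{\varepsilon_1^2(1-b)},\qquad\theta_2=\frac{8Q^2L}{\varepsilon_2^2(1-b_0)}. \tag{4}$$
Here $\varepsilon_1,\varepsilon_2>0$ and $\varepsilon_1+\varepsilon_2=\varepsilon/\rho$. The numbers $b$ and $b_0$ are the largest community utilities of $S^*$ and of an arbitrary candidate solution, and both must be less than $1$.

The assertion has content only for $\varepsilon<\rho$. In that case $\varepsilon_2<\varepsilon/\rho<1$, so
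$$\theta_2\ge\frac{16QL}{\varepsilon_2}\ge\frac{16\rho\,QL}{\varepsilon}>\frac{6QL}{\varepsilon}.$$
Thus our Theorem 1 applies to every sample size allowed in [3], and (3) is the only hypothesis added to obtain the original conclusion. It can be met without knowing $OPT$.

**Corollary 1.** *Let $0<\varepsilon<1$, $\ell>0$ and $0<\alpha<1$. Set*
$$Q=\Big\lceil\Big(\frac{6C^{1-\alpha}}{\varepsilon}\Big)^{1/\alpha}\frac{n_G}{k}\Big\rceil,\qquad m=\Big\lceil\frac{6QL}{\varepsilon}\Big\rceil .$$
*On every instance, FIMM returns a $(1-1/e-\varepsilon)$-approximation with probability at least $1-n_G^{-\ell}$. The number of RR sets is*
$$\theta=O\Big(\frac{(6C/\varepsilon)^{1/\alpha}}{\varepsilon}\Big(1+\frac\ell k\Big)\,n_G\log n_G\Big).$$

*Proof.* We claim that $OPT\ge(n_G/C)^{1-\alpha}k^\alpha$. If $k\le n_G/C$, place all seeds in a largest community. Otherwise use $OPT\ge k$, which follows from $u^\alpha\ge u$. The claim implies (3). The bound on $\theta$ follows from $L=O((k+\ell)\log n_G)$. ∎

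## 4 Counterexamples

Both examples have $k=1$ and all edge probabilities equal to $1$. Every feasible seed set has all utilities at most $1/2$. Hence $b,b_0\le1/2$, and the assumption in [3] that utilities are not too large is satisfied.

### 4.1 Too Few RR sets

The first example reflects the usual reason for the factor $n_G/OPT$ in RIS sample sizes [6, 7]. No such factor appears in (4).

**Proposition 1.** *Theorem 1 of [3] fails for every fixed $0<\alpha<1$, $0<\varepsilon<\rho$, $\ell>0$ and $Q\ge2$, whichever $T$ is used.*

*Proof.* Take one community of $n_G=d^2$ nodes. One node has edges to $d-1$ others, and the remaining nodes are isolated. The center of this star has utility $1/d$, and every other node has utility $1/d^2$.

With probability at least $1-m/d$, no sampled root lies in the star. The nodes of the star then have zero estimated gain, while each sampled root has positive gain. So FIMM returns an isolated node, whose fair influence is $d^{-\alpha}\,OPT$.

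For fixed $\varepsilon_1,\varepsilon_2$, formula (4) allows $m=O(\log d)$. As $d\to\infty$, the ratio $d^{-\alpha}$ tends to $0$ and the probability $1-m/d$ tends to $1$. ∎

In this example $d=(n_G/OPT)^{1/\alpha}$, and FIMM needs $\Omega(d)$ RR sets to succeed with constant probability. Theorem 1 shows that $O(d\log d)$ suffice.

The proof in [3] breaks in its appendix. There the quantity $\varepsilon_i'=\varepsilon_i\,u_c^\alpha/(1-u_c^\alpha)$ is asserted to be at least $\varepsilon_i$ whenever $\alpha\le1/2$. That inequality requires $u_c^\alpha\ge1/2$.

### 4.2 Too Few Taylor Terms

Additional samples do not compensate for truncation.

**Proposition 2.** *For each $0<\alpha<1$ there is $\kappa_\alpha>0$ with the following property. For every $Q\ge2$, some instance with $OPT\ge\kappa_\alpha n_G/Q^\alpha$ makes FIMM with $T=Q$ return a set of fair influence at most $OPT/2$, with probability tending to $1$ as $m\to\infty$.*

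*Proof.* Let $r=\lceil4^{1/(1-\alpha)}\rceil$. Take two communities of sizes $4Q$ and $4Qr$, and a single edge $v\to w$ inside the smaller one. By Lemma 2 with $\gamma=Q/m$ and the law of large numbers, each $\hat F(S)$ converges in probability to
$$F_{\alpha,Q}(S)=\sum_c n_c\,f_Q(u_c(S)). \tag{5}$$

A node other than $v$ activates only itself. By concavity, its gain in (5) is $n_c\big(f_Q(1/n_c)-f_Q(0)\big)\le f_Q'(0)$. The gain of $v$ is
$$4Q\Big(f_Q\big(\tfrac1{2Q}\big)-f_Q(0)\Big)\ge2f_Q'\big(\tfrac1{2Q}\big)\ge2\big(1-\tfrac1{2Q}\big)^{Q-1}f_Q'(0)>f_Q'(0),$$
where the last step is Bernoulli's inequality. So FIMM selects $v$ with probability tending to $1$.

However, $F_\alpha(\{v\})=2^\alpha(4Q)^{1-\alpha}$, while a node of the larger community gives
$$OPT\ge(4Qr)^{1-\alpha}\ge4(4Q)^{1-\alpha}\ge2F_\alpha(\{v\}).$$
Since $4Qr\ge n_G/2$, we may take $\kappa_\alpha=\frac12(4r)^{-\alpha}$. ∎

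For $\varepsilon\le1/10$, this output falls short of $(1-1/e-\varepsilon)\,OPT$ by at least $0.03\,\kappa_\alpha n_G/Q^\alpha$. Thus, for $T=Q$ and fixed $\alpha$ and $\varepsilon\le1/10$, both the additive term in (2) and the threshold (3) are optimal up to constant factors. For $\alpha=1/2$ and $Q=2$, the instance has $136$ nodes, and FIMM obtains $4$ against an optimum of $\sqrt{128}$.

## 5 Conclusion

The estimator of FIMM is deterministically close to the $\alpha$-th power of a binomial proportion. With this observation, the standard RIS argument gives the guarantee in a few lines and needs no bound on the utilities. The ratio $1-1/e-\varepsilon$ claimed in [3] holds for sufficiently large $Q$ and can fail for any fixed $Q$. The appendix shows that the claim does hold for all $Q\ge2$ and $\alpha\le1/2$ if the objective itself is replaced by its Taylor truncation.

**Limitation** Theorem 1 is a correction of the printed theorem, not a proof of it. The sample size in Corollary 1 grows exponentially in $1/\alpha$, and we do not claim that its dependence on $\varepsilon$ or $C$ is optimal. The additive term is shown to be tight only for $T=Q$.

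## References

[1] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[2] A. Rahmattalabi, S. Jabbari, H. Lakkaraju, P. Vayanos, M. Izenberg, R. Brown, E. Rice, and M. Tambe. Fair influence maximization: A welfare optimization approach. In *AAAI*, 2021.

[3] X. Rui, Z. Wang, J. Zhao, L. Sun, and W. Chen. Scalable fair influence maximization. In *NeurIPS*, 2023. arXiv:2306.06820.

[4] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

[5] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In *SODA*, 2014.

[6] Y. Tang, X. Xiao, and Y. Shi. Influence maximization: Near-optimal time complexity meets practical efficiency. In *SIGMOD*, 2014.

[7] Y. Tang, Y. Shi, and X. Xiao. Influence maximization in near-linear time: A martingale approach. In *SIGMOD*, 2015.

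[8] W. Chen. An issue in the martingale analysis of the influence maximization algorithm IMM. arXiv:1808.09363, 2018.

[9] G. J. Glasser. An unbiased estimator for powers of the arithmetic mean. *Journal of the Royal Statistical Society, Series B*, 23, 1961.

[10] X. Rui, Z. Wang, H. Peng, W. Chen, and P. S. Yu. A scalable algorithm for fair influence maximization with unbiased estimator. *IEEE Transactions on Knowledge and Data Engineering*, 2025.

[11] C. Cousins. An axiomatic theory of provably-fair welfare-centric machine learning. arXiv:2104.14504, 2021.

[12] C. Cousins. Algorithms and analysis for optimizing robust objectives in fair machine learning. arXiv:2404.06703, 2024.

## Appendix

### A The Truncated Objective

Since $\mathbb E\,h_{c,j}(S)=(1-u_c(S))^j$, the estimator with $T=Q$ is unbiased for the function $F_{\alpha,Q}$ in (5). One might therefore read Theorem 1 of [3] as a statement about $F_{\alpha,Q}$. The same lemmas prove this version with the original sample size and no additive loss. The result covers all $Q\ge2$ when $\alpha\le1/2$, which is the range of $\alpha$ used in the appendix of [3].

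**Theorem 2.** *Let $T=Q\ge\max\{2,\,2\alpha/(1-\alpha)\}$ and $\theta\ge C\theta_2$, with $\theta_2$ as in (4). With probability at least $1-n_G^{-\ell}$, the output $S$ of FIMM satisfies*
$$F_{\alpha,Q}(S)\ge(1-1/e-\varepsilon)\max_{|S'|\le k}F_{\alpha,Q}(S').$$

*Proof.* We may assume $\varepsilon<\rho$. Put $f=f_Q$, $\gamma=\varepsilon/(3\rho)$ and $\Delta=L/(\gamma m)$. Since $\varepsilon_2<3\gamma$, we have $m\ge Q^2L/(2\gamma^2)$. Hence $Q\le\gamma m$ and $\Delta\le2\gamma/Q^2$.

Summing the identity $jt_j-(j-1)t_{j-1}=(1-\alpha)t_{j-1}$ over $j\le Q$ gives
$$f'(0)=\sum_{j=1}^Q ja_j=\alpha\sum_{j=1}^Qt_{j-1}=\frac{\alpha Q}{1-\alpha}\,t_Q\le\frac{Q^2}{2}f(0).$$
So $\Delta f'(0)\le\gamma f(0)$.

The function $f$ is nondecreasing, concave and $f'(0)$-Lipschitz. On the event of Lemma 4, every community and every set of size $k$ therefore satisfy
$$\begin{aligned}
f(\hat u_c)&\le f((1+\gamma)u_c)+\gamma f(0)\le(1+\gamma)f(u_c),\\
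f(\hat u_c)&\ge f((1-\gamma)u_c)-\gamma f(0)\ge(1-\gamma)f(u_c).
\end{aligned}$$
By Lemma 2, $(1-\gamma)F_{\alpha,Q}\le\hat F\le\frac{1+\gamma}{1-\gamma}F_{\alpha,Q}$ on all sets of size $k$. By monotonicity, the maximum of $F_{\alpha,Q}$ is attained on such a set. Lemma 3 now gives the ratio
$$\rho\,\frac{(1-\gamma)^2}{1+\gamma}\ge\rho(1-3\gamma)=\rho-\varepsilon .\qquad∎$$
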